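\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{prb}[thm]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\X}{\tilde{\mathcal{X}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\disc}{\mathfrak{S}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Trace}{Trace}

\title{Telling a Hyperplane from the Uniform Distribution Is Hard\\ under Exponential Time Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
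\maketitle

\begin{abstract}
We study the problem of deciding whether points on the unit sphere of $\R^D$ concentrate on a subspace of high relative dimension. Assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH), we show that the two extreme cases cannot be told apart. For every polynomial running time there is an $\varepsilon>0$ such that no algorithm with that running time distinguishes a dataset with all but a $D^{-\varepsilon}$ fraction of its points exactly on a hyperplane from a dataset with spherical cap discrepancy at most $D^{-\varepsilon}$. The same holds for subspaces of codimension up to $D^{1-\delta}$, for any fixed $\delta>0$. Under this hypothesis, every polynomial-time algorithm for Dual Principal Component Pursuit (DPCP) therefore misses the optimum by a power of $D$ in the worst case. Nor can a subspace containing a very sparse vector be distinguished from one on which the $\ell_1$ and $\ell_2$ norms are proportional up to a constant. Under the weaker randomized ETH we prove a version of the main result with inliers near the subspace and with $\varepsilon$ inverse polynomial in $\log\log D$. The proof encodes satisfying assignments as rank-one tensors, and shows that the tensors associated with a far from satisfiable formula have exponentially lighter tails.
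\end{abstract}

\section{Introduction}\label{sec:intro}

Principal Component Analysis (PCA) fits a linear subspace to data by minimizing a sum of squared distances. A few outliers can ruin this fit, and a standard remedy is to minimize the sum of the distances themselves. For a hyperplane and a dataset $\X\in\R^{D\times L}$ with unit columns, this gives
\begin{equation}\label{eq:dpcp}
\min_b\ \|\X^\top b\|_1\quad\text{s.t.}\quad\|b\|_2=1,
\end{equation}
which \citet{TV18} call \emph{Dual Principal Component Pursuit} (DPCP). Their analysis contrasts two kinds of data. Points on a subspace make the objective vanish at the normal vectors. Points that are uniformly distributed on the sphere, in the sense of having small \emph{spherical cap discrepancy}, make it nearly constant. They prove that the global minimizers of \eqref{eq:dpcp} are normal to the subspace when inliers and outliers are sufficiently well distributed. They also ask how \eqref{eq:dpcp} can be solved efficiently, and give a recursion of linear programs that succeeds under such conditions from a suitable starting point.

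This leaves open how much an efficient algorithm can do when the distribution of the data is not under control. Exact optimization is NP-hard \citep{CW15}, but much less would be useful. An algorithm might still return a reasonably good hyperplane whenever an excellent one exists. At the very least, it might notice that a dataset with $99.9\%$ of its points on a hyperplane is not uniformly distributed on the sphere.

In this paper we show that even this last task is intractable in the worst case, under standard hypotheses on the complexity of satisfiability. Under randomized Gap-ETH, every polynomial-time algorithm fails to distinguish the following two cases, for some $\varepsilon>0$ that depends on its running time:
\begin{itemize}
\item all but a $D^{-\varepsilon}$ fraction of the points lie exactly on a hyperplane;
\item every spherical cap contains its fair share of the points, up to an error $D^{-\varepsilon}$.
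\end{itemize}
The hyperplane may be replaced by a subspace of codimension $D^{0.99}$. Under randomized ETH, we obtain the same conclusion for points near the subspace and a slowly vanishing $\varepsilon$. Both statements are in Theorem~\ref{thm:main}.

The result is not tied to one loss function. In the second case the residuals have essentially the same distribution for every hyperplane, so one and the same reduction applies to the $\ell_1$ loss, to the median residual, and to the consensus score used by RANSAC. For DPCP it shows, under Gap-ETH, that each polynomial-time algorithm has an approximation ratio that is a power of $D$. The flat datasets that we construct are not claimed to have a unique subspace or well distributed inliers, so there is no conflict with the known recovery guarantees.

The proof has three steps. First, we store an assignment of a Boolean formula in a rank-one tensor whose dimension is a small exponential in the number of variables, and express the formula by linear equations on that tensor. Second, we show that if the formula is far from satisfiable, then the inner product of \emph{any} solution with a random rank-one tensor has a much lighter tail than it would for a stored assignment. Third, we add up many independent random tensors. Their number is large enough for the central limit theorem to apply to the lighter tails, but too small for the heavy tail of a satisfying assignment to appear.

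\paragraph{Notation} We write $\Sp^{D-1}$ for the unit sphere of $\R^D$, $\mu$ for its uniform probability measure, and $\hat w=w/\|w\|$. The norm $\|\cdot\|$ is the Euclidean norm of a vector or tensor, and $\lmax$ is the largest eigenvalue. A \emph{density matrix} is a real positive semidefinite matrix of trace one. The factors of $(\R^R)^{\otimes t}$ are called \emph{modes}. To \emph{contract} a tensor with a tensor of lower order is to take their inner product along specified modes. If $v\ne0$ is a tensor and $V$ is its unfolding with rows indexed by mode $r$, the density matrix of that mode is $\rho_r(v)=VV^\top/\|v\|^2$. The \emph{Kolmogorov distance} between two real random variables is the supremum distance between their distribution functions.

\section{Prior Art}\label{sec:prior}

We review the closest results, and indicate where the ingredients of our proof come from.

\paragraph{Recovery guarantees} \citet{Zhu18} sharpened the analysis of DPCP and proved that it tolerates a number of uniformly random outliers quadratic in the number of inliers. For data in general position, \citet{HM13} recover a $d$-dimensional subspace when it contains more than a $d/D$ fraction of the points, and \citet{LZ26} analyze Tyler's estimator down to that threshold. \citet{HM13} also prove hardness beyond the threshold under the Small Set Expansion hypothesis. Their negative instances are guaranteed to have few points lying exactly on any subspace of the given dimension.

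\paragraph{Subspace approximation} For fixed $p\ge2$, the sum of $p$th powers of the distances to a subspace can be minimized up to a constant factor \citep{DTV11}. For $1\le p<2$, \citet{CW15} proved NP-hardness of a factor $1+1/\mathrm{poly}(D)$. Problem \eqref{eq:dpcp} is approximated within $\sqrt D$ by solving the $D$ linear programs obtained by fixing one coordinate of $b$ to $1$, which are the programs used by \citet{BDB13}.

\paragraph{Sparse vectors in subspaces} A hyperplane containing most of the data corresponds to a sparse vector in the row space of $\X$. \citet{BGLR24} proved that the sparsest vector of a real subspace is hard to approximate within any constant, and within almost polynomial factors under stronger assumptions. Their reduction uses the principle that tensors of rank above one are denser than tensors of rank one. Lemma~\ref{lem:moment} below is an analytic form of this principle for tensors of high order. They single out variants in which sparsity is measured by a ratio of norms as an open direction, and \citet{Bha26} has since proved an inapproximability result for the $\ell_1$ to $\ell_2$ distortion of a subspace. We know of no earlier reduction from satisfiability whose negative instances are uniformly distributed.

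\paragraph{Planted models} There is evidence from low-degree polynomials that a sparse vector planted in a random subspace can be hard to detect \citep{MW21}. Lattice assumptions imply that Gaussian data are indistinguishable from data near many parallel hyperplanes \citep{BRST21}, each holding a vanishing fraction of the points. Our result applies to all polynomial-time algorithms, and a single subspace holds almost all the points.

\paragraph{Product states} The idea of storing assignments in short product states comes from \citet{ABDFS09}. Using the product test of \citet{HMo13}, \citet{BBHKSZ12} deduced from ETH that the $2\to4$ norm of an $n\times n$ matrix is hard to approximate within $\exp((\log n)^{1/2-\epsilon})$. Measuring some modes and conditioning on the outcomes is a technique of \citet{BH13}. We choose the modes adaptively, and we use moments of order close to two. Our exact construction uses indicators of subgroups, which are the extremal vectors of the discrete uncertainty principle \citep{DS89}. The use of Gap-ETH and a mildly exponential reduction to exclude all subpolynomial ratios follows \citet{Man17}.

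\section{Problem Formulation}\label{sec:formulation}

We define the two kinds of datasets (\S\ref{sec:model}), state the problem of distinguishing them (\S\ref{sec:concept}), and recall the complexity assumptions (\S\ref{sec:assumptions}).

\subsection{Data model}\label{sec:model}

A dataset is a matrix $\X=[x_1,\dots,x_L]$ with columns on $\Sp^{D-1}$, where $D\ge3$. Algorithms receive each $x_j$ as a nonzero rational vector that stands for its normalization. The spherical cap discrepancy is
\[
\disc(\X)=\sup_{\mathcal C}\Big|\frac1L\#\{j:x_j\in\mathcal C\}-\mu(\mathcal C)\Big|,
\]
where $\mathcal C$ ranges over the intersections of $\Sp^{D-1}$ with closed half-spaces.

Throughout, we fix constants $\delta\in(0,1)$ and $p\in[1,2)$, and an integer codimension $c=c(D)$, computable in time polynomial in $D$, with
\[
1\le c\le D^{1-\delta}.
\]
The cost of a linear subspace $\cS$ of codimension $c$ is
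\begin{equation}\label{eq:cost}
\J(\cS)=\Big(\frac Dc\Big)^{p/2}\,\frac1L\sum_{j=1}^L\dist(x_j,\cS)^p .
\end{equation}
For $c=p=1$, minimizing $\J$ is the DPCP problem \eqref{eq:dpcp}.

\begin{dfn}\label{dfn:data}
Let $\beta>0$. The dataset $\X$ is
\begin{enumerate}
\item \emph{$\beta$-uniform} if $\disc(\X)\le\beta$ and $\lmax(\X\X^\top)\le10L/D$;
\item \emph{$\beta$-flat} if $\J(\cS)\le\beta$ for some subspace $\cS$ of codimension $c$;
\item \emph{exactly $\beta$-flat} if some such $\cS$ also contains at least $(1-\beta)L$ of the points.
\end{enumerate}
\end{dfn}

\subsection{Conceptual formulation}\label{sec:concept}

No subspace fits a uniform dataset, as the next proposition shows (see \S\ref{pf:uniform} for the proof).

\begin{prp}\label{prp:uniform}
If $\disc(\X)\le1/10$, then for every unit vector $b$ at least half of the points satisfy $|b^\top x_j|\ge1/(4\sqrt D)$. Moreover, $\J(\cS)\ge1/32$ for every subspace $\cS$ of codimension $c$.
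\end{prp}

Hence, for small $\beta$, any method that finds a moderately good subspace in every flat dataset solves the following problem.

\begin{prb}\label{prb:main}
Given a dataset that is either $\beta$-flat or $\beta$-uniform, decide which is the case. In the \emph{exact version}, the flat datasets are promised to be exactly $\beta$-flat.
\end{prb}

Some bound on the codimension is needed for this problem to be hard. An exactly $\beta$-flat dataset has a unit normal $b$ with $\|\X^\top b\|^2\le\beta L/c$. For a uniform dataset, Proposition~\ref{prp:uniform} gives $\|\X^\top b\|^2\ge L/(32D)$ for all unit $b$. So PCA solves the exact version when $c>32\beta D$.

\subsection{Complexity assumptions}\label{sec:assumptions}

All algorithms may be randomized, with error probability at most $1/3$. We use the randomized forms of two hypotheses about 3-CNF formulas with $m$ clauses.

\paragraph{ETH} \citep{IPZ01} There is $\kappa>0$ such that satisfiability cannot be decided in time $O(2^{\kappa m})$.

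\paragraph{Gap-ETH} \citep{Din16,MR17} There are $\kappa,\gamma_0>0$ such that satisfiable formulas cannot be distinguished in time $O(2^{\kappa m})$ from formulas in which every assignment violates at least $\gamma_0m$ clauses.

\medskip
Call a formula on $n$ variables \emph{$\gamma$-unsatisfiable} if it stays unsatisfiable whenever fewer than $\gamma n$ variables are deleted, together with all clauses containing them. Here $\gamma\in(0,1)$ is a constant. By Proposition~\ref{prp:pcp} in the appendix, both problems above reduce to distinguishing satisfiable from $\gamma$-unsatisfiable formulas.

\section{Hardness Theory}\label{sec:theory}

In \S\ref{sec:tensors} we associate a space of tensors with a formula and bound the moments of its elements. In \S\ref{sec:continuous} we use this space to build a distribution on $\R^D$ that is either nearly Gaussian in every direction or concentrated on a subspace. In \S\ref{sec:discrete} we pass to finite datasets and state the main theorem. All proofs are in \S\ref{sec:proofs}.

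\subsection{A space of tensors and its moment bounds}\label{sec:tensors}

We store $B$ Boolean variables in one vector of $\R^R$, where $B$ is much larger than $\log R$. One coordinate of $\R^R$ is labeled $0$, and $e_0$ is its basis vector. For a random vector $u\in\R^R$ and a density matrix $\rho$, put
\[
Y_\rho=u^\top\rho\,u,\qquad\Phi(\rho)=\Ex[Y_\rho\ln Y_\rho].
\]
A larger value of $\Phi(\rho)$ means that the mean of $Y_\rho$ is carried by rarer events.

\begin{dfn}\label{dfn:encoding}
An \emph{encoding} with parameters $B$, $R\ge3$ and $h\in[1/2,\ln R]$ consists of vectors $w(a)\in\{0,1\}^R$ for $a\in\{0,1\}^B$, vectors $\ell_1,\dots,\ell_B\in\{0,1\}^R$, and a random vector $u\in\R^R$, such that for all $a$, $i$ and density matrices $\rho$:
\begin{enumerate}
\item[(E1)] $w(a)_0=1$, $(\ell_i)_0=0$ and $\ell_i^\top w(a)=a_i$;
\item[(E2)] $\Ex[uu^\top]=I$ and $\Ex[Y_\rho^2]\le R$;
\item[(E3)] $\Phi(\rho)\le h-\eta/2$ whenever $\eta\in[0,1/2]$ and $\lmax(\rho)\le1-\eta$;
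\item[(E4)] $\Phi\big(\hat w(a)\hat w(a)^\top\big)=h$.
\end{enumerate}
The encoding is \emph{exact} if also $\Pr[u^\top w(a)\ne0]=e^{-h}$ for all $a$.
\end{dfn}

Thus the stored vectors maximize $\Phi$, and a density matrix that is not close to rank one falls short of the maximum. The next lemma, proved in \S\ref{pf:encodings}, supplies two encodings.

\begin{lem}\label{lem:encodings}
\begin{enumerate}
\item For every $B\ge2$ there is an encoding with $R=B+1$ in which $u$ is a standard Gaussian vector.
\item For every $k\ge1$ there is an exact encoding with $B=k^2$ and $R=4^k$, in which $u$ is uniform on an explicit set of $2R$ integer vectors.
\end{enumerate}
\end{lem}

Fix an encoding and a 3-CNF formula on $n\ge B$ variables. By repeating literals, assume that each clause has three of them. Split the variables into $\lceil n/B\rceil$ blocks of size $B$, filling the last block with unused variables. Give each block three modes, so that the number of modes is
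\[
t=3\lceil n/B\rceil\le6n/B.
\]
If $a_i$ is the $i$th variable of its block, assign the vector $e_0-\ell_i$ to the literal $a_i$ and the vector $\ell_i$ to its negation. The vector of a literal is orthogonal to $w(a)$ exactly when the literal is true.

Let $\cE\subset(\R^R)^{\otimes t}$ be the space of tensors that satisfy the following linear equations.
\begin{enumerate}
\item[(S)] For each block, the tensor is symmetric in the three modes of the block.
\item[(N)] For each block, contracting its first two modes with $T=\sum_\alpha e_\alpha\otimes e_\alpha-e_0\otimes\mathbf 1$ gives zero. Here $\mathbf 1$ is the all-ones vector.
\item[(C)] For each clause, with literal vectors $f_1,f_2,f_3$, contracting with $f_1\otimes f_2\otimes f_3$ gives zero. Here $f_i$ acts on the $i$th mode of the block containing the $i$th literal.
\end{enumerate}
Given a satisfying assignment, place $\hat w(a)$ in the three modes of each block, where $a$ is the assignment of that block. The resulting unit rank-one tensor $\psi$ lies in $\cE$. Indeed, (S) and (C) are immediate, and (N) holds because $\|w\|^2=w_0\mathbf 1^\top w$ for a $0/1$ vector with $w_0=1$.

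The space $\cE$ may be nonzero even for an unsatisfiable formula. However, its elements cannot then be close to rank one in every mode, and this persists after some modes are contracted. For a set $K$ of modes, call a block \emph{intact} if none of its modes is in $K$. Let $\cE_K$ be the space of tensors on the modes outside $K$ that satisfy those equations (S), (N) and (C) which involve only intact blocks. Set
\begin{equation}\label{eq:constants}
\eta=\frac1{(200R^3)^2},\qquad\Delta=\frac{\eta\gamma}{12},\qquad\theta=\min\Big\{\frac{\Delta}{16R},\,1-\frac p2\Big\}.
\end{equation}

\begin{lem}\label{lem:rounding}
Suppose that a nonzero $v\in\cE_K$ satisfies $\lmax(\rho_r(v))\ge1-\eta$ for every mode $r\notin K$. Then the clauses whose variables all lie in intact blocks can be satisfied simultaneously.
\end{lem}

The proof is in \S\ref{pf:rounding}. For a $\gamma$-unsatisfiable formula, the lemma lets us contract a constant fraction of the modes one at a time, each time choosing a mode in which (E3) gives a gain. These gains multiply, which yields the key estimate, proved in \S\ref{pf:moment}.

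\begin{lem}\label{lem:moment}
Let $U=u_1\otimes\dots\otimes u_t$, where the $u_r$ are independent copies of $u$. If the formula is $\gamma$-unsatisfiable, then every unit tensor $v\in\cE$ satisfies
\[
\Ex|\langle U,v\rangle|^{2+2\theta}\le\exp\big(\theta t(h-\Delta/2)\big).
\]
\end{lem}

\subsection{The underlying continuous problem}\label{sec:continuous}

Informally, the second moment of $\langle U,\psi\rangle$ comes from events of probability about $e^{-ht}$. In Lemma~\ref{lem:moment}, the corresponding events are more likely by a factor of at least about $e^{\Delta t/2}$. We choose a number of summands between these two scales. Let $\tau$ be a power of $4$ with
\begin{equation}\label{eq:tau}
e^{t(h-\Delta/4)}\le\tau\le4e^{t(h-\Delta/4)},
\end{equation}
and define
\begin{equation}\label{eq:dimension}
D=R^{\lceil2/\delta\rceil t},\qquad\zeta=e^{-\theta\Delta t/8}.
\end{equation}
Since $R^tc\le D^{1-\delta/2}$, we may regard $(\R^R)^{\otimes t}\otimes\R^c$ as a coordinate subspace of $\R^D$. Let $P$ be the orthogonal projector of $\R^D$ onto $\cF=\cE\otimes\R^c$. Our random point is
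\begin{equation}\label{eq:point}
y=P\xi+(I-P)g,\qquad\xi=\frac1{\sqrt\tau}\sum_{i=1}^\tau U_i\otimes s_i .
\end{equation}
Here the $U_i$ are copies of $U$, the $s_i$ are uniform on $\{\pm1\}^c$, and $g$ is standard Gaussian in $\R^D$. All of them are independent. By (E2), $\Ex[yy^\top]=I$ for every formula, so the covariance carries no information. The next theorem is proved in \S\ref{pf:continuous}.

\begin{thm}\label{thm:continuous}
\begin{enumerate}
\item If the formula is $\gamma$-unsatisfiable, then for every $b\in\Sp^{D-1}$ the Kolmogorov distance between $b^\top y$ and a standard normal variable is at most $3C_0\zeta$, where $C_0$ is an absolute constant.
\item If the formula is satisfiable, there is a subspace $\cS$ of codimension $c$, with $\cS^\perp\subset\cF$, such that
\[
\Ex\big(\dist(y,\cS)/\sqrt c\,\big)^{2-2\theta}\le2\zeta .
\]
If the encoding is exact, then also $\Pr[y\notin\cS]\le4\zeta$.
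\end{enumerate}
\end{thm}

\subsection{Hardness of the discrete problems}\label{sec:discrete}

Sampling from \eqref{eq:point} takes time polynomial in $D$, and $\log D=O(n\log R/B)$ is an arbitrarily small multiple of $n$. This leads to the main result, proved in \S\ref{pf:main}.

\begin{thm}\label{thm:main}
Fix $\delta$, $p$ and $c\le D^{1-\delta}$ as in \S\ref{sec:model}, and consider datasets of $L=D^2$ points.
\begin{enumerate}
\item Assume Gap-ETH. For every $C$ there is $\varepsilon>0$ such that no algorithm solves the exact version of Problem~\ref{prb:main} with $\beta=D^{-\varepsilon}$ in time $O(\ell^{\,C})$, where $\ell$ is the input length.
\item Assume ETH. There is a constant $A$ such that no polynomial-time algorithm solves Problem~\ref{prb:main} with $\beta=D^{-1/(\log\log D)^A}$.
\end{enumerate}
\end{thm}

In particular, under the respective hypothesis, neither version can be solved in polynomial time for any small constant $\beta$. The bound on $c$ in the first statement cannot be relaxed to $D^{1-o(1)}$, because PCA then succeeds (\S\ref{sec:concept}).

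Our first corollary concerns DPCP and its analogues in higher codimension. For $p=1$, the cost \eqref{eq:cost} is the non-convex objective that REAPER relaxes \citep{LMTZ15}.

\begin{cor}\label{cor:approx}
Fix $p\in[1,2)$ and $c\le D^{1-\delta}$. Under Gap-ETH, for every $C$ there is $\varepsilon>0$ such that $\min_\cS\J(\cS)$ cannot be approximated within a factor $D^\varepsilon$ in time $O(\ell^{\,C})$. Hence no polynomial-time algorithm has ratio $D^{o(1)}$. Under ETH, no polynomial-time algorithm has ratio $D^{1/(\log\log D)^{A'}}$, for some constant $A'$.
\end{cor}

So, under Gap-ETH, the constant-factor approximations available for $p\ge2$ give way to polynomial losses at every $p\in[1,2)$. The second corollary uses the full strength of uniformity. Both are proved in \S\ref{pf:corollaries}.

\begin{cor}\label{cor:tasks}
Assume Gap-ETH. For every $C$ there is $\varepsilon>0$ such that, with $\beta=D^{-\varepsilon}$ and $L=D^2$, none of the following can be done in time $O(\ell^{\,C})$.
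\begin{enumerate}
\item Given a dataset with at least $(1-\beta)L$ points on a hyperplane, find any spherical cap whose share of the points differs from its measure by more than $2\beta$.
\item Distinguish $\disc(\X)\le\beta$ from $\disc(\X)\ge1/2-\beta$.
\item Given a $D$-dimensional subspace $\mathcal V\subset\R^L$, decide whether $\mathcal V$ contains a nonzero vector with at most $\beta L$ nonzero entries, or every $z\in\mathcal V$ satisfies $\|z\|_1\ge\sqrt L\,\|z\|/26$.
\end{enumerate}
\end{cor}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prp:uniform}}\label{pf:uniform}

A coordinate of a uniform point on $\Sp^{D-1}$ has density at most $\sqrt{D/(2\pi)}$. So the set $\{x:|b^\top x|\ge1/(4\sqrt D)\}$ has measure at least $0.8$. It is a disjoint union of two caps, so it contains at least a fraction $0.8-0.2>1/2$ of the points. In particular,
\[
\frac1L\sum_j|b^\top x_j|^p\ge\frac12\,(4\sqrt D)^{-p}\ge\frac{D^{-p/2}}{32}.
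\]
Let $b_1,\dots,b_c$ be an orthonormal basis of $\cS^\perp$. By concavity,
\[
\Big(\frac{\dist(x,\cS)^2}{c}\Big)^{p/2}=\Big(\frac1c\sum_i(b_i^\top x)^2\Big)^{p/2}\ge\frac1c\sum_i|b_i^\top x|^p .
\]
Averaging over the data gives $\J(\cS)\ge1/32$.\qed

\subsection{Proof of Lemma~\ref{lem:encodings}}\label{pf:encodings}

\paragraph{The Gaussian encoding} Let $w(a)=(1,a_1,\dots,a_B)$ and $\ell_i=e_i$, so that (E1) holds. Let $u$ be standard Gaussian. Then $\Ex[Y_\rho^2]=1+2\Trace(\rho^2)\le3\le R$, which gives (E2).

By rotation invariance, $\Phi(\rho)$ is a symmetric function of the eigenvalues of $\rho$. It is convex, because $x\ln x$ is convex. Omitting zero eigenvalues from the notation, set $h=\Phi(1)$, so that (E4) holds. With $\gamma_E$ denoting Euler's constant, the logarithmic moments of the gamma distribution give
\[
h=2-\gamma_E-\ln2\approx0.73,\qquad\Phi(\tfrac12,\tfrac12)=1-\gamma_E=h-(1-\ln2).
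\]
If $\lmax(\rho)\le1-\eta$ and $\eta\le1/2$, the eigenvalues of $\rho$ are majorized by
\[
(1-\eta,\eta)=(1-2\eta)(1,0)+2\eta(\tfrac12,\tfrac12).
\]
Symmetry and convexity now give $\Phi(\rho)\le h-2\eta(1-\ln2)\le h-\eta/2$, which is (E3).

\paragraph{The exact encoding} Label the coordinates of $\R^R$ by pairs $\alpha=(\alpha',\alpha'')\in\F_2^k\times\F_2^k$, with $(0,0)$ as the coordinate $0$. View the $k^2$ variables as a matrix $A\in\F_2^{k\times k}$. Let $w(A)$ be the indicator of the subgroup
\[
H_A=\{(\alpha',A\alpha'):\alpha'\in\F_2^k\}.
\]
Let $\ell_{ij}$ be the indicator of the pairs in which $\alpha'$ is the $j$th standard basis vector and $\alpha''_i=1$. Then $\ell_{ij}^\top w(A)=A_{ij}$, and (E1) holds.

Let $u$ be uniform on the $R$ vectors $2^ke_\alpha$ and the $R$ characters $\chi_\alpha=((-1)^{\alpha\cdot\sigma})_\sigma$. Each family is an orthonormal basis scaled by $\sqrt R$. So $\Ex[uu^\top]=I$, and $Y_\rho\le R$ gives $\Ex[Y_\rho^2]\le R$. This is (E2).

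Set $h=k\ln2$. The quantity $(u^\top\hat w(A))^2$ equals $2^k$ when $u=2^ke_\alpha$ with $\alpha\in H_A$, and when $u=\chi_\alpha$ with $\alpha\in H_A^\perp$. It is zero otherwise. Both $H_A$ and $H_A^\perp$ have density $2^{-k}=e^{-h}$. Hence (E4) holds and the encoding is exact.

Finally, let $H_1$ and $H_2$ be the Shannon entropies of the diagonals of $\rho$ in the two orthonormal bases. From the definition of $\Phi$,
\[
\Phi(\rho)=\ln R-\tfrac12(H_1+H_2).
\]
All inner products between the two bases have magnitude $R^{-1/2}$. Proposition~\ref{prp:uncertainty} therefore gives $H_1+H_2\ge\ln R+S(\rho)$, where $S(\rho)=-\Trace(\rho\ln\rho)$. Since $S(\rho)\ge-\ln\lmax(\rho)\ge1-\lmax(\rho)$ and $h=\frac12\ln R$, we obtain (E3).\qed

\subsection{Proof of Lemma~\ref{lem:rounding}}\label{pf:rounding}

Assume that $\|v\|=1$. By (S), the three modes of an intact block $j$ have the same density matrix. Let $z_j$ be a unit eigenvector for its largest eigenvalue, and associate $z_j$ with each of the three modes.

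We first show that these vectors nearly satisfy the equations. Let $W$ be a tensor on a set $J$ of at most three modes of intact blocks, and suppose that its contraction with $v$ is zero. Let $z_J$ be the tensor product of the vectors associated with the modes in $J$. Let $\Pi$ project each mode in $J$ onto its vector. These projections commute, so
\[
\|v-\Pi v\|^2\le\sum_{r\in J}\big(1-\lmax(\rho_r(v))\big)\le3\eta .
\]
We have $\Pi v=z_J\otimes v'$ with $\|v'\|^2\ge1-3\eta$. Contracting $\Pi v-v$ with $W$ gives $\langle W,z_J\rangle v'$, and a contraction with $W$ multiplies norms by at most $\|W\|$. Hence
\begin{equation}\label{eq:near}
|\langle W,z_J\rangle|\le\sqrt{\frac{3\eta}{1-3\eta}}\,\|W\|\le2\sqrt\eta\,\|W\|=\frac{\|W\|}{100R^3}.
\end{equation}

Apply \eqref{eq:near} to the tensor $T$ of (N), whose norm is at most $2\sqrt R$. This gives
\[
\big|1-(z_j)_0\,\mathbf 1^\top z_j\big|\le1/2 .
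\]
Since $|\mathbf 1^\top z_j|\le\sqrt R$, it follows that $|(z_j)_0|\ge1/(2\sqrt R)$.

The two literal vectors of a variable in block $j$ add up to $e_0$. So at least one of them, say $f$, satisfies $|f^\top z_j|\ge1/(4\sqrt R)$. Give the variable the value that makes this literal false. Suppose that the resulting assignment violates a clause whose variables lie in intact blocks. Its tensor $W=f_1\otimes f_2\otimes f_3$ then satisfies
\[
|\langle W,z_J\rangle|\ge\frac1{64R^{3/2}} .
\]
But the literal vectors have entries in $\{-1,0,1\}$, so $\|W\|\le R^{3/2}$. This contradicts \eqref{eq:near}.\qed

\subsection{Proof of Lemma~\ref{lem:moment}}\label{pf:moment}

We begin with an estimate for a single mode.

\begin{lem}\label{lem:taylor}
For every density matrix $\rho$ and $|s|\le1/2$, we have $\Ex[Y_\rho^{1+s}]\le\exp\big(s\Phi(\rho)+2Rs^2\big)$.
\end{lem}

\begin{proof}
For $x>0$, Taylor's theorem in the variable $s$ gives
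\[
x^{1+s}\le x+sx\ln x+\tfrac12s^2(\ln x)^2\max\{x^{1/2},x^{3/2}\}.
\]
We have $x^{1/2}(\ln x)^2\le16/e^2<3$ for $x\le1$, and hence $x^{3/2}(\ln x)^2\le3x^2$ for $x\ge1$. So the last term is at most $\frac32s^2(1+x^2)$. The resulting inequality extends to $x=0$. By (E2) and $R\ge3$,
\[
\Ex[Y_\rho^{1+s}]\le1+s\Phi(\rho)+\tfrac32(1+R)s^2\le1+s\Phi(\rho)+2Rs^2.\qedhere
\]
\end{proof}

Put $G=\lceil\gamma n/B\rceil\le t$ and $\nu=\theta h+2R\theta^2$. We claim that for every set $K$ of modes and every $v\in\cE_K$,
\begin{equation}\label{eq:induction}
\Ex\Big|\Big\langle\bigotimes_{r\notin K}u_r,\ v\Big\rangle\Big|^{2+2\theta}\le\|v\|^{2+2\theta}\exp\Big(\nu(t-|K|)-\frac{\theta\eta}2\max\{G-|K|,0\}\Big).
\end{equation}
We use downward induction on $|K|$. When $|K|=t$, the tensor $v$ is a scalar and the claim holds. Let $|K|<t$ and $v\ne0$, and select a mode $r\notin K$ as follows.

If $|K|<G$, the blocks that are not intact contain at most $B|K|<\gamma n$ variables. The remaining clauses are therefore unsatisfiable. By Lemma~\ref{lem:rounding}, some mode $r\notin K$ has $\lmax(\rho_r(v))<1-\eta$, and we select it. Then (E3) gives $\Phi(\rho_r(v))\le h-\eta/2$. If $|K|\ge G$, we select any $r\notin K$, and (E3) gives $\Phi(\rho_r(v))\le h$.

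Let $v'$ be the contraction of mode $r$ of $v$ with $u_r$. The equations defining $\cE_{K\cup\{r\}}$ act on other modes, so they commute with this contraction. Hence $v'\in\cE_{K\cup\{r\}}$ for every value of $u_r$. Moreover,
\[
\|v'\|^2=\|v\|^2\,u_r^\top\rho_r(v)\,u_r .
\]
Condition on $u_r$ and apply the induction hypothesis to $v'$. Then average over $u_r$. By Lemma~\ref{lem:taylor}, the ratio $\Ex\|v'\|^{2+2\theta}/\|v\|^{2+2\theta}$ is at most $e^{\nu-\theta\eta/2}$ if $|K|<G$, and at most $e^\nu$ otherwise. This proves \eqref{eq:induction}.

Now take $K=\emptyset$. By \eqref{eq:constants} and $t\le6n/B$, we have $\eta G/2\ge\Delta t$ and $\nu\le\theta(h+\Delta/8)$. The exponent in \eqref{eq:induction} is therefore at most $\theta t(h-7\Delta/8)$, which proves Lemma~\ref{lem:moment}.\qed

\subsection{Proof of Theorem~\ref{thm:continuous}}\label{pf:continuous}

Suppose first that the formula is $\gamma$-unsatisfiable, and let $v\in\cF$ be a unit vector. Let $s$ be uniform on $\{\pm1\}^c$ and independent of $U$. The variable $\langle U\otimes s,v\rangle$ is symmetric, and it has variance $1$ by (E2).

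Contracting the factor $\R^c$ of $v$ with $s$ gives a tensor $v_s\in\cE$. We have $\|v_s\|^2=s^\top\rho s$ for a density matrix $\rho$, and $\Ex(s^\top\rho s)^2\le3$. As $\theta\le1$, it follows that $\Ex\|v_s\|^{2+2\theta}\le3$. Lemma~\ref{lem:moment}, applied conditionally on $s$, gives
\[
\Ex|\langle U\otimes s,v\rangle|^{2+2\theta}\le3e^{\theta t(h-\Delta/2)} .
\]
By Proposition~\ref{prp:be} and \eqref{eq:tau}, the Kolmogorov distance between $\langle\xi,v\rangle$ and a standard normal variable is at most
\[
3C_0\,\tau^{-\theta}e^{\theta t(h-\Delta/2)}\le3C_0\,e^{-\theta\Delta t/4}\le3C_0\zeta .
\]
For a general unit vector $b$, we have $b^\top y=\langle\xi,Pb\rangle+\langle g,(I-P)b\rangle$. The second term is an independent normal variable of variance $1-\|Pb\|^2$. Scaling two variables, or adding the same independent variable to both, does not increase their Kolmogorov distance. This proves the first statement.

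Suppose now that the formula is satisfiable. Let $\psi\in\cE$ be the tensor of a satisfying assignment, and define $\cS$ by $\cS^\perp=\psi\otimes\R^c\subset\cF$. With $\omega_i=\langle U_i,\psi\rangle$,
\begin{equation}\label{eq:distance}
\dist(y,\cS)=\Big\|\frac1{\sqrt\tau}\sum_{i=1}^\tau\omega_is_i\Big\| .
\end{equation}
Each $\omega_i$ is a product of $t$ independent factors $u_r^\top\hat w(a)$. By (E4) and Lemma~\ref{lem:taylor} with exponent $1-\theta$,
\[
\Ex|\omega_i|^{2-2\theta}\le e^{t(-\theta h+2R\theta^2)}\le e^{-\theta t(h-\Delta/8)} .
\]
We apply Jensen's inequality over the signs $s_i$, and then the subadditivity of $x\mapsto x^{1-\theta}$. This gives
\[
\Ex\Big(\frac{\dist(y,\cS)^2}c\Big)^{1-\theta}\le\Ex\Big(\frac1\tau\sum_i\omega_i^2\Big)^{1-\theta}\le\tau^\theta\,\Ex|\omega_1|^{2-2\theta}\le4^\theta e^{-\theta\Delta t/8}\le2\zeta .
\]
If the encoding is exact, then $\Pr[\omega_i\ne0]=e^{-ht}$. By \eqref{eq:distance} and a union bound,
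\[
\Pr[y\notin\cS]\le\tau e^{-ht}\le4e^{-\Delta t/4}\le4\zeta .
\]
This proves the second statement.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Draw $L=D^2$ independent copies $y_1,\dots,y_L$ of $y$, and output the dataset $x_j=\hat y_j$. In both parameter choices below, $D\to\infty$ and $\zeta\to0$ as $n\to\infty$. Put
\[
\beta_0=\zeta^{1/4}+D^{-\delta/8}.
\]
We first show that the following holds with probability $1-o(1)$. A $\gamma$-unsatisfiable formula gives a $\beta_0$-uniform dataset. A satisfiable formula gives a $\beta_0$-flat dataset, which is exactly $\beta_0$-flat if the encoding is exact.

\paragraph{The norm of $y$} We have $\|y\|^2=\|P\xi\|^2+\|(I-P)g\|^2$. The first term has mean $\dim\cF\le D^{1-\delta/2}$. The second is chi-squared with $D-\dim\cF$ degrees of freedom. Hence
\[
\Ex\big|\|y\|^2-D\big|\le2\dim\cF+\sqrt{2D}\le4D^{1-\delta/2}.
\]
With $\sigma=D^{-\delta/4}$, Markov's inequality and the chi-squared lower tail give
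\begin{equation}\label{eq:norm}
\Pr\Big[\big|\|y\|/\sqrt D-1\big|>\sigma\Big]\le4\sigma,\qquad\Pr\big[\|y\|<\sqrt D/2\big]\le e^{-\Omega(D)} .
\end{equation}
The same bounds hold for $g$.

\paragraph{The unsatisfiable case} Let $Q(s)$ be the probability that a standard normal variable exceeds $s$. For $\sigma\le1/2$, we have $|Q(s(1\pm\sigma))-Q(s)|\le\sigma$ for all $s$. By \eqref{eq:norm} and Theorem~\ref{thm:continuous},
\[
\big|\Pr[b^\top\hat y\ge s]-Q(s\sqrt D)\big|\le3C_0\zeta+5\sigma
\]
for every unit $b$ and real $s$. The same bound holds for $\hat g$, whose law is $\mu$. So the law of $\hat y$ differs from $\mu$ by $O(\zeta+\sigma)$ on every cap.

Half-spaces in $\R^D$ have VC dimension $D+1$. By the inequality of \citet{VC71}, the empirical measure differs from the law of $\hat y$ by at most $D^{-1/4}$ on all caps simultaneously, with probability $1-o(1)$. Thus $\disc(\X)=O(\zeta+\sigma)=o(\beta_0)$.

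Next, $\Ex[yy^\top]=I$ and \eqref{eq:norm} give $\lmax(\Ex[\hat y\hat y^\top])\le4/D+e^{-\Omega(D)}\le5/D$. The matrices $x_jx_j^\top$ are independent and positive semidefinite, with norm $1$. The matrix Chernoff bound \citep{Tro12} gives $\lmax(\X\X^\top)\le9L/D$, except with probability $De^{-\Omega(L/D)}=o(1)$.

\paragraph{The satisfiable case} Let $\cS$ be the subspace of Theorem~\ref{thm:continuous}. By \eqref{eq:norm}, all $y_j$ have norm at least $\sqrt D/2$ with probability $1-o(1)$. On this event,
\[
\J(\cS)\le\frac4L\sum_j\big(\dist(y_j,\cS)/\sqrt c\,\big)^p .
\]
Since $1\le p\le2-2\theta$, the right side has mean at most $4(2\zeta)^{p/(2-2\theta)}\le4\sqrt{2\zeta}$. Markov's inequality gives $\J(\cS)\le\beta_0/2$ with probability $1-o(1)$. If the encoding is exact, the expected fraction of points outside $\cS$ is at most $4\zeta$. That fraction is then at most $\beta_0$ with probability $1-o(1)$.

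\paragraph{Running time and precision} The equations (S), (N) and (C) have small integer coefficients. So $P$ is a rational matrix, and it can be computed exactly in time polynomial in $D$. Also, $\tau\le4e^{ht}\le4D$ and $\sqrt\tau$ is an integer.

We generate the Gaussian variables to precision $2^{-D}$. With probability $1-o(1)$, this moves each $x_j$ by at most $D^{-2}$. The upper bounds on $\disc(\X)$ and $\J(\cS)$ then increase by $O(1/D)=o(\beta_0)$, and $\lmax(\X\X^\top)$ stays below $10L/D$. For the exact encoding only $g$ is rounded. Since $(I-P)g\in\cS$ for every vector $g$, the points in $\cS$ remain exactly in $\cS$. The reduction thus runs in time $D^{C_1}$, where $C_1$ does not depend on the choice of encoding.

\paragraph{The first statement} Start from a Gap-ETH instance with $m$ clauses. Proposition~\ref{prp:pcp} turns it into a formula with $n=O(m)$ variables that is satisfiable or $\gamma$-unsatisfiable. Use the exact encoding with a constant $k$. Then
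\[
\log_2D=2k\lceil2/\delta\rceil t\le12\lceil2/\delta\rceil\,n/k .
\]
Choose $k$ so large that $D^{C_1(C+1)}\le2^{\kappa m}$. The quantities $R$, $\Delta$ and $\theta$ are now constants, and
\begin{equation}\label{eq:zeta}
\zeta=D^{-\theta\Delta/(8\lceil2/\delta\rceil\ln R)} .
\end{equation}
So $\beta_0\le D^{-\varepsilon}$ for some $\varepsilon>0$ and all large $n$. An algorithm for the exact version with running time $O(\ell^{\,C})$ would solve the original instance in time $O(2^{\kappa m})$, after a constant number of repetitions. This contradicts Gap-ETH.

\paragraph{The second statement} Start from any 3-CNF formula with $m$ clauses. Proposition~\ref{prp:pcp} gives a formula with $m\le n\le m(\log m)^{A_0}$ variables that is satisfiable or $\gamma$-unsatisfiable, according to whether the original is satisfiable. Use the Gaussian encoding with $B=\lceil(\log m)^{A_0+1}\rceil$. Then
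\[
\log D=\Theta\big(n\log B/B\big)=o(m),\qquad\log\log D=\Theta(\log m).
\]
By \eqref{eq:constants}, $\theta\Delta=\Omega(R^{-13})$, and $R=B+1=(\log\log D)^{O(1)}$. So \eqref{eq:zeta} gives $\beta_0\le D^{-1/(\log\log D)^A}$ for a constant $A$. A polynomial-time algorithm for Problem~\ref{prb:main} would decide satisfiability in time $2^{o(m)}$, contradicting ETH.\qed

\subsection{Proofs of Corollaries~\ref{cor:approx} and~\ref{cor:tasks}}\label{pf:corollaries}

A $\beta$-flat dataset has $\min\J\le\beta$. For $\beta\le1/10$, a $\beta$-uniform dataset has $\min\J\ge1/32$ by Proposition~\ref{prp:uniform}. Any approximation ratio smaller than $1/(32\beta)$ distinguishes the two. Corollary~\ref{cor:approx} follows from Theorem~\ref{thm:main}, after decreasing $\varepsilon$ or increasing $A$.

For Corollary~\ref{cor:tasks}, take $c=p=1$. We show that each task solves the exact version of Problem~\ref{prb:main} with polynomial overhead. The corollary then follows from Theorem~\ref{thm:main} with a larger exponent $C$.

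For the first task, run the algorithm for its stated time, and evaluate the discrepancy of the returned cap to accuracy $\beta/3$. The true value exceeds $2\beta$ for an exactly flat dataset, and it is at most $\beta$ for a uniform one.

For the second, let $b$ be normal to a hyperplane containing $(1-\beta)L$ points. The closed hemisphere $\{x:b^\top x\ge0\}$ contains all these points, so $\disc(\X)\ge1/2-\beta$.

For the third, a uniform dataset has rank $D$ by Proposition~\ref{prp:uniform}, so a dataset of smaller rank can be declared flat. Otherwise let $\mathcal V$ be the row space of $\X$. If the dataset is exactly flat with normal $b$, then $\X^\top b$ is nonzero and has at most $\beta L$ nonzero entries. If it is uniform, then every unit $b$ satisfies
\[
\|\X^\top b\|_1\ge\frac L{8\sqrt D}\ge\frac{\sqrt L}{8\sqrt{10}}\,\|\X^\top b\|\ge\frac{\sqrt L}{26}\,\|\X^\top b\| ,
\]
by Proposition~\ref{prp:uniform} and Definition~\ref{dfn:data}.\qed

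\section{Conclusions}

Under Gap-ETH, no polynomial-time algorithm can distinguish data almost entirely contained in a hyperplane from data that are uniformly distributed on the sphere. Under ETH the same holds for data near a hyperplane. The global minimum of the DPCP objective separates the two cases by a wide margin, so the obstacle is computational. Under these hypotheses, a guarantee for efficient robust hyperplane fitting cannot rest only on the outliers being a small constant fraction of the data.

Three questions remain open. The first is whether one exponent $\varepsilon$ works for all polynomial running times. The second is whether Problem~\ref{prb:main} is NP-hard. The third is whether it stays hard when the inliers are promised to be uniformly distributed within their subspace, which our construction does not ensure.

\appendix
\section{Review of Existing Results}

We state three known results in the form used above. The first is an entropic uncertainty relation for mixed states \citep{BCCRR10,FL12}.

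\begin{prp}\label{prp:uncertainty}
Let $(v_i)$ and $(v'_j)$ be orthonormal bases of $\R^R$, and let $\rho$ be a density matrix. Let $H_1$ and $H_2$ be the Shannon entropies, in nats, of the distributions $(v_i^\top\rho v_i)_i$ and $(v_j'^\top\rho v'_j)_j$. Then
\[
H_1+H_2\ge-\Trace(\rho\ln\rho)-2\ln\max_{i,j}|v_i^\top v'_j| .
\]
\end{prp}

The second is the Berry--Esseen inequality for fractional moments \citep{Kat63}.

\begin{prp}\label{prp:be}
There is an absolute constant $C_0$ with the following property. Let $0<\theta\le1/2$, and let $Z_1,\dots,Z_\tau$ be independent and identically distributed with mean $0$ and variance $1$. Then the Kolmogorov distance between $\tau^{-1/2}\sum_iZ_i$ and a standard normal variable is at most $C_0\,\tau^{-\theta}\,\Ex|Z_1|^{2+2\theta}$.
\end{prp}

The third collects two standard reductions.

\begin{prp}\label{prp:pcp}
There are polynomial-time reductions from 3-CNF formulas with $m$ clauses to 3-CNF formulas with $n\ge m$ variables that preserve satisfiability and have the following properties for large $m$.
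\begin{enumerate}
\item For every $\gamma_0>0$ there is $\gamma>0$ such that $n=O(m)$, and the output is $\gamma$-unsatisfiable whenever every assignment violates at least $\gamma_0m$ input clauses.
\item There are $\gamma,A_0>0$ such that $n\le m(\log m)^{A_0}$, and the output is $\gamma$-unsatisfiable whenever the input is unsatisfiable.
\end{enumerate}
\end{prp}

\begin{proof}
The reduction of \citet{PY91} increases the size by a constant factor, preserves satisfiability and a constant gap, and makes each variable occur in a bounded number of clauses. We add unused variables if necessary to have $n\ge m$. In a negative instance every assignment then violates $\Omega(n)$ clauses, whereas deleting $\gamma n$ variables removes only $O(\gamma n)$ clauses. This proves the first statement for small $\gamma$. For the second, first apply the PCP theorem of \citet{Din07}, which creates a constant gap at size $m(\log m)^{O(1)}$.
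\end{proof}

\end{document}
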